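\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\col}{{\rm col}}
\newcommand{\dist}{{\rm dist}}

\title{\LARGE\bf Extended Adaptive Observer for Linear Systems with Semialgebraic Parameterization under a Necessary and Sufficient Condition on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of the physical state and the disturbance of a linear time-invariant multivariable system. The matrices of the system and of the exosystem generating the disturbance are known semialgebraic (e.g., polynomial or rational) functions of unknown constant parameters. Earlier observers for this problem need identifiable parameters, a finitely exciting regressor and hand-built inversion formulas. We give a finite-dimensional observer that needs none of these. With noise-free measurements it: (\emph{i}) recovers exactly, after a finite time, every component of the state and disturbance that the input-output record determines; (\emph{ii}) from that time on, has in each component at most twice the least worst-case error attainable on the record; (\emph{iii}) converges (exponentially) on every record on which any observer can be guaranteed to converge (exponentially), provided that a dynamic output stage is added for unobservable systems. For bounded records that determine the state and disturbance, a leakage term gives a H\"older error bound under small noise. The design is a gradient law on a convex lift of the model class. Its computational cost can be high.
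\end{abstract}

\section{Introduction}
An adaptive observer estimates the state of a system whose parameters are unknown. The classical design \cite{kre} needs persistent excitation. Parameter estimation-based observers \cite{pebo,pyr} and the scheme \cite{kat} work with excitation on a finite interval. For uncertain linear systems these methods return the state of a canonical form. The physical state is harder to obtain, because the change of coordinates depends on the unknown parameters.

Glushchenko and Lastochkin \cite{gl1,gl2} estimate this change of coordinates for polynomially parameterized SISO systems. Their paper \cite{src}, which is our starting point, gives an algebraic observer of the state and of a disturbance from a known exosystem, with exponential convergence. In \cite{gl3} they reconstruct the state for an unknown exosystem, provided that the disturbance has maximal relative degree and the regressor admits a suitable reduction. These results have three limitations:
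\begin{enumerate}
\item[\textbf{D1)}] the parameters must be identifiable, and the designer must supply formulas of a special form that recover them from the canonical coefficients;
\item[\textbf{D2)}] an overparameterized regressor must be finitely exciting, which can fail even when the data determine the state;
\item[\textbf{D3)}] the system must be observable, its trajectory must be bounded, and a decaying term caused by the initial conditions is neglected.
\end{enumerate}

Other treatments of nonlinear parameterization use persistent excitation \cite{tyu}, differentially exciting inputs \cite{afri} or monotonicity \cite{mono}. The existence theory \cite{yi} gives sufficient conditions based on distinguishability and leads to a generally nonconvex optimization problem. Plants of unknown order are treated in \cite{gb} under sufficiently rich inputs. Perturbations without an exosystem model, as in \cite{gl4}, are outside our scope.

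We remove \textbf{D1}--\textbf{D3} by no longer trying to identify the parameters. The proposed observer settles on an average of models that all reproduce the measurements, so it is correct about everything on which those models agree. For semialgebraic parameterizations and noise-free data it has the following features:
\begin{enumerate}
\item[\textbf{F1)}] adaptation stops in finite time for every locally integrable input, including for MIMO systems, unknown exosystems and unbounded trajectories;
\item[\textbf{F2)}] afterwards each error component is within a factor of two of the best possible worst-case error, and is zero if the record determines that component;
\item[\textbf{F3)}] with a dynamic output stage in the unobservable case, its convergence condition is necessary for every observer.
\end{enumerate}

Several ingredients are known. The filters and the integral cost go back to \cite{kre}, and the damped integral is taken from \cite{src}. Sharing one filter among a family of observers is due to \cite{morse}, and treating initial conditions as parameters to \cite{pebo}. The link between moment matrices and real solutions of polynomial equations comes from \cite{llr}. Normalized gradient flows are studied in \cite{cor}, and the passage from error bounds to gradient inequalities in \cite{bol}. Convex sets of stable implicit models appear in \cite{tob}, and leakage in \cite{ik}. Our contribution is the observer built from them and the properties \textbf{F1}--\textbf{F3}.

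Section II states the problem and the limits that bind every observer. Section III contains the design, Section IV gives examples and Section V concludes. Proofs are in the Appendix.

\textbf{Notation and Definitions.} Norms are Euclidean or Frobenius, $M^+$ is the pseudoinverse, $M_j$ is the $j$th row of $M$ when $j$ indexes a component of the estimate, and $\partial=d/dt$.

{\bf Definition 1.} \emph{A set is semialgebraic if it is a finite union of sets described by finitely many polynomial equations and strict inequalities. A mapping is semialgebraic if its graph is.}

By the Tarski--Seidenberg theorem, sets and mappings defined from semialgebraic ones by first-order formulas are semialgebraic \cite[Sec.~2.2]{bcr}. This covers pseudoinverses, spectral projectors, distances and convex hulls. We use two further results.

{\bf Fact 1} (\L ojasiewicz inequality \cite[Cor.~2.6.7]{bcr}). \emph{Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|\le c|f|^\beta$ there, for some $c>0$ and $\beta\in(0,1/2]$.}

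{\bf Fact 2} (Real Nullstellensatz \cite[Thm.~1.4.3]{lpr}). \emph{If a real polynomial $g$ vanishes at all common real zeros of $f_1,\dots,f_m$, then there is a polynomial identity}
\begin{equation}\label{null}
g^{2k}+\textstyle\sum_i s_i^2=\sum_j h_jf_j .
\end{equation}
\emph{The degree of each term is bounded by an explicit function of $m$, the number of variables and the degrees of $g,f_1,\dots,f_m$.}

\section{Problem Statement}
For $t\ge0$ consider the system and exosystem
\begin{equation}\label{sys}
\begin{aligned}
\dot x&=A(\theta)x+B(\theta)u+D(\theta)\delta, & y&=C(\theta)x,\\
\dot w&=S(\theta)w, & \delta&=H(\theta)w,
\end{aligned}
\end{equation}
where $x\in\R^n$, $w\in\R^{n_\delta}$, and $\delta$ may be a vector. Only $u\in\R^{n_u}$ and $y\in\R^{n_y}$ are measured. The constant $\theta\in\Theta$ contains the unknown parameters of both the system and the exosystem.

{\bf Assumption 1.} \emph{The set $\Theta\subset\R^{n_\theta}$ and the mappings $A,B,C,D,S,H$ are known and semialgebraic.}

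{\bf Assumption 2.} \emph{The input is locally integrable on $[0,\infty)$.}

The set $\Theta$ need not be closed or bounded, and $u$ may be produced by feedback.

Put $N=n+n_\delta$, $\chi=\col\{x,w\}$ and $\zeta=\col\{x,\delta\}$. Then \eqref{sys} reads
\[
\dot\chi={\cal A}\chi+{\cal B}u,\qquad y={\cal C}\chi,\qquad \zeta={\cal E}\chi .
\]
We call $\pi=(\theta,\chi_0)\in\Theta\times\R^N$ a \emph{plant}, and write $\chi_\pi,\zeta_\pi$ for its response to the measured input from $\chi(0)=\chi_0$. The true plant is $\pi_*$, and the \emph{record} is the pair $(u,y)$ on $[0,\infty)$. Let $\cal P$ be the set of plants \emph{consistent} with the record, that is, with ${\cal C}\chi_\pi\equiv y$. The ambiguity of the $j$th component is
\[
d_j(t)=\sup_{\pi,\pi'\in\cal P}|\zeta_{\pi,j}(t)-\zeta_{\pi',j}(t)|\in[0,\infty].
\]

{\bf Definition 2.} \emph{The record is determining if $d_j\equiv0$ for all $j$. It is (exponentially) detectable if $\zeta_\pi-\zeta_{\pi'}\to0$ (exponentially) for all $\pi,\pi'\in\cal P$. The rate may depend on the pair.}

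Any estimator, even a noncausal one, returns the same $\hat\zeta$ for all plants in $\cal P$. The triangle inequality therefore imposes two limits on the error $\tilde\zeta=\hat\zeta-\zeta$:
\begin{enumerate}
\item[\textbf{N1)}] the supremum of $|\tilde\zeta_j(t)|$ over $\cal P$ is at least $d_j(t)/2$;
\item[\textbf{N2)}] if $\tilde\zeta\to0$ (exponentially) for every plant in $\cal P$, then the record is (exponentially) detectable.
\end{enumerate}
We seek an observer, designed from the model class alone, that meets \textbf{N1} within a factor of two after a finite time and for which the converse of \textbf{N2} holds.

\section{Main Result}
Choose a monic Hurwitz polynomial $\Lambda$ of degree $N$. Let $F$ be its companion matrix, with ones on the superdiagonal and the coefficients in the last row, and let $b_0=\col\{0,\dots,0,1\}$. Introduce
\begin{equation}\label{filt}
\begin{gathered}
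\dot\Omega=F\Omega+b_0\begin{bmatrix}y\T&u\T&0\end{bmatrix},\quad
\Omega(0)=\begin{bmatrix}0&0&b_0\end{bmatrix},\\
\varphi=\col\{1,\,y,\,{\rm vec}\,\Omega\}\in\R^\ell,
\end{gathered}
\end{equation}
where $\ell=1+n_y+N(n_y+n_u+1)$. The last column of $\Omega$ accounts for the initial conditions, so no transient is neglected.

{\bf Lemma 1.} \emph{Under Assumptions 1 and 2 there are semialgebraic matrices $\Psi(\pi)$ and $X(\pi)$, independent of the record, such that:}
\begin{enumerate}
\item[a)] \emph{$\pi\in\cal P$ if and only if $\Psi(\pi)\varphi\equiv0$;}
\item[b)] \emph{if $d_j(t)<\infty$ for some $t$, then $X_j(\pi)\varphi\equiv\zeta_{\pi,j}$ for all $\pi\in\cal P$;}
\item[c)] \emph{if the record is detectable and $\pi\in\cal P$, then the $\delta$-components of $X(\pi)\varphi-\zeta_\pi$ decay exponentially. So do the $x$-components if the pair $(C,A)$ of $\pi$ is observable.}
\end{enumerate}

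The proof in Appendix A gives formulas for $\Psi$ and $X$.

Let $\kappa(\pi)$ be any further semialgebraic quantity of interest, such as $\theta$, $w(0)$ or the similarity matrix estimated in \cite{src}. Put $Y(\pi)=(X(\pi),\kappa(\pi))$. The equation $\Psi(\pi)\varphi=0$ is nonconvex in $\pi$ and may have many solutions. Subsection \emph{A} replaces it by a convex problem, and Subsection \emph{B} solves that problem online.

\subsection{Convex Parametrization of the Model Class}
{\bf Definition 3.} \emph{An exact lift consists of a space $\R^M$, linear mappings ${\cal Q}$ and ${\cal Y}$ on it, and a convex semialgebraic $C^1$ function $\Pi\ge0$. The values of $\cal Q$ are symmetric $\ell\times\ell$ matrices, and:}
\begin{enumerate}
\item[L1)] \emph{for each plant $\pi$ there is $\mu_\pi$ with $\Pi(\mu_\pi)=0$, ${\cal Q}(\mu_\pi)=\Psi\T(\pi)\Psi(\pi)$ and ${\cal Y}(\mu_\pi)=Y(\pi)$;}
\item[L2)] \emph{if a subspace ${\cal V}\subset\R^\ell$ is annihilated by some $\Psi(\pi)$, then $\Pi(\mu)=0$ and ${\cal Q}(\mu){\cal V}=0$ imply a finite representation}
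\end{enumerate}
\begin{equation}\label{mix}
{\cal Y}(\mu)=\sum_i\lambda_iY(\pi_i),\quad \sum_i\lambda_i=1,\quad \Psi(\pi_i){\cal V}=0 .
\end{equation}

The set of all pairs $(\Psi(\pi),Y(\pi))$ is semialgebraic. In its description replace each inequality $f>0$ by $fv^2=1$ with a new variable $v$. Then express intersections by sums of squares and unions by products. The set takes the form
\[
\{(\Psi(z),Y(z)):z\in{\cal Z}\},\quad {\cal Z}=\{z\in\R^{n_z}:p(z)=0\},
\]
with $p,\Psi,Y$ polynomial in $z$. Any such representation may be used. Put $Q(z)=\Psi\T(z)\Psi(z)$ and consider two constructions.

\emph{Hull lift.} Let $\rho(z)=\|z\|^2+\|Q(z)\|^2+\|Y(z)\|^2$ and
\[
{\cal K}={\rm conv}\{(Q(z),Y(z),\tau):z\in{\cal Z},\ \tau\ge\rho(z)\}.
\]
Here $\mu$ is a triple, $\cal Q$ and $\cal Y$ select its first two parts, and $\Pi(\mu)=\frac12\dist^2(\mu,{\cal K})$.

\emph{Moment lift of order $r$.} Here $\mu$ is a linear functional on the polynomials in $z$ of degree at most $2r$, stored by its values on monomials. Let ${\cal Q}(\mu)=\mu(Q)$ and ${\cal Y}(\mu)=\mu(Y)$ entrywise, and
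\[
2\Pi(\mu)=(\mu(1)-1)^2+\mu(p^2)^2+\|{\cal H}_-(\mu)\|^2 .
\]
The matrix ${\cal H}_-$ is the negative semidefinite part of the moment matrix ${\cal H}(\mu)=[\mu(z^{a+b})]_{|a|,|b|\le r}$.

{\bf Lemma 2.} \emph{The hull lift is exact, with $\lambda_i>0$ in \eqref{mix}. The moment lift is exact for all $r\ge r_0$, where $r_0$ depends only on $n_z$, $n_y\ell$ and the degrees of $p,\Psi,Y$.}

The proof is in Appendix B.

\subsection{Adaptive Observer Design}
Fix an exact lift and constants $\sigma,\gamma>0$. Define
\begin{equation}\label{cost}
\begin{gathered}
\dot W=e^{-\sigma t}\varphi\varphi\T/\|\varphi\|^2,\qquad W(0)=0,\\
J(t,\mu)=\tfrac12{\rm tr}\{{\cal Q}(\mu)W(t){\cal Q}(\mu)\}+\Pi(\mu).
\end{gathered}
\end{equation}
Note that $\|\varphi\|\ge1$. The adaptive law and the estimates are
\begin{equation}\label{law}
\dot{\hat\mu}=-\frac{\gamma\,G}{\|G\|\ln(1+1/\|G\|)},\qquad G=\nabla_\mu J(t,\hat\mu),
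\end{equation}
\begin{equation}\label{obs}
(\hat X,\hat\kappa)={\cal Y}(\hat\mu),\qquad \hat\zeta=\col\{\hat x,\hat\delta\}=\hat X\varphi .
\end{equation}
The right-hand side of \eqref{law} is set to zero at $G=0$. It is continuous but need not be Lipschitz there, so our statements refer to every solution, from any $\hat\mu(0)$.

Let ${\cal V}={\rm span}\{\varphi(t):t\ge0\}$. As $\cal V$ has finite dimension, it is spanned by the values of $\varphi$ on some interval $[0,t_e]$, $t_e>0$. This is not an excitation assumption, because $\cal V$ may be a proper subspace.

{\bf Theorem 1.} \emph{Let Assumptions 1 and 2 hold. For every record and $\hat\mu(0)$ there is $c>0$, independent of $\gamma$, such that with $T=t_e+c/\gamma$ the observer \eqref{filt}, \eqref{cost}--\eqref{obs} has the following properties.}
\begin{enumerate}
\item[1)] \emph{The norm $\|\hat\mu(t)-\mu_{\pi_*}\|$ is nonincreasing on $[0,\infty)$, and $\hat\mu$ is constant for $t\ge T$.}
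\item[2)] \emph{There is a constant $k\ge1$, equal to $1$ for the hull lift, such that}
\begin{equation}\label{bound}
|\tilde\zeta_j(t)|\le k\,d_j(t)\quad\text{for all } j \text{ and } t\ge T .
\end{equation}
\emph{In particular, on a determining record $\hat x(t)=x(t)$ and $\hat\delta(t)=\delta(t)$ for $t\ge T$. Each entry of $\kappa$ that is constant on $\cal P$ is also exact for $t\ge T$.}
\item[3)] \emph{If the record is (exponentially) detectable, then $\hat\delta-\delta\to0$ (exponentially). The same holds for $\hat x-x$ if $(C(\theta),A(\theta))$ is observable for all $\theta\in\Theta$.}
\end{enumerate}

The proof is in Appendix C. By part 1, $\|\hat\zeta\|/\|\varphi\|$ has a bound independent of $\gamma$, so fast adaptation causes no peaking.

{\bf Remark 1.} \emph{The papers \cite{src,gl3} assume observability. Whenever one of their observers converges exponentially for all plants consistent with a record, \textbf{N2} and part 3 show that \eqref{obs} does too. Parameters that they recover for all these plants are constant on $\cal P$, and part 2 recovers them in finite time. Section IV shows that the improvement is strict.}

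An unobservable part of the state may have unknown poles, and then it need not be a linear function of $\varphi$. We handle it by averaging observer equations. For $\theta$ with $(C,A)$ detectable, let $L$ be the steady-state Kalman gain for unit covariances, and put
\[
\begin{gathered}
P_0(A-LC)+(A-LC)\T P_0=-I,\\
P=(1+\|P_0^{-1}\|)P_0,\qquad \Phi=P(A-LC),\\
\Xi\,\col\{u,\varphi\}=P(Bu+Ly+DX^\delta\varphi).
\end{gathered}
\]
Here $X^\delta$ consists of the $\delta$-rows of $X$, and the last line defines the matrix $\Xi$, as $y$ is part of $\varphi$. Then $P\succeq I$ and $\Phi+\Phi\T\preceq-I$. For other $\theta$ set $P,\Phi,\Xi$ to zero. Include these semialgebraic matrices in $\kappa$ and add the stage
\begin{equation}\label{dyn}
\dot{\check x}=[\hat P]^{-1}\big(\hat\Phi\check x+\hat\Xi\,\col\{u,\varphi\}\big),
\end{equation}
where $[\hat P]$ is the symmetric part of $\hat P$ with all eigenvalues below $1$ raised to $1$.

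{\bf Theorem 2.} \emph{Let Assumptions 1 and 2 hold and use the hull lift. Then $\col\{\check x-x,\hat\delta-\delta\}\to0$ (exponentially) for every plant consistent with the record if and only if the record is (exponentially) detectable.}

The proof is in Appendix D. The next statement concerns measurement noise.

{\bf Proposition.} \emph{Let Assumptions 1 and 2 hold, and let the record be bounded and determining. Feed the observer of Theorem 1 with measurable signals that differ from $u,y$ by at most $\nu$, and replace $G$ in \eqref{law} by $G+\varepsilon\hat\mu$, where $\varepsilon>0$ and $\nu^2\le\varepsilon\le1$. Then $\limsup_{t\to\infty}\|\tilde\zeta(t)\|\le c\,\varepsilon^\beta$, with $c,\beta>0$ independent of $\nu$, $\varepsilon$ and the noise.}

The observer does not need to know whether the record is determining. The following test guarantees it in advance.

{\bf Corollary.} \emph{Let Assumptions 1 and 2 hold with $n_u=1$, and let $A,B,C,D$ be the true matrices. Suppose that:}
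\begin{enumerate}
\item[a)] \emph{every $\theta'\in\Theta$ with the same transfer matrix $C(sI-A)^{-1}B$ has the same $A,B,C,D$;}
\item[b)] \emph{$(C,A)$ is observable, and $\left[\begin{smallmatrix}\lambda I-A&-D\\ C&0\end{smallmatrix}\right]$ has full column rank at each eigenvalue $\lambda$ of each $S(\theta')$, $\theta'\in\Theta$;}
\item[c)] \emph{no nonzero polynomial $q$ of degree below $2N$ satisfies $q(\partial)u=0$ on $(0,\infty)$ in the sense of distributions.}
\end{enumerate}
\emph{Then the record is determining, and \eqref{obs} is exact for $t\ge T$.}

Both statements are proved in Appendix E. Condition c) holds if $u$ has a jump at a positive time, or is a sum of $N$ nonzero sinusoids with distinct positive frequencies. The exosystem parameters need not be identifiable.

{\bf Remark 2.} \emph{We do not claim computational efficiency. With $\kappa$ empty, the hull lift has dimension $\ell(\ell+1)/2+\ell\dim\zeta+1$, whatever the number of parameters, but projection onto $\cal K$ is a global optimization problem. The moment lift needs only an eigendecomposition, but the known bound on $r_0$ is enormous. Part 1 of Theorem 1 uses only L1, so it holds for every $r$ at least as large as the degrees of $p,\Psi,Y$.}

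\section{Examples}
The examples are verified analytically; no simulations are reported.

\emph{Example 1 (no finite excitation).} The test system of \cite{src} is
\[
\begin{aligned}
\dot x_1&=(\theta_1+\theta_2)x_2+\theta_1\theta_2\delta,& \dot x_2&=\theta_2(x_3-x_1),\\
\dot x_3&=\theta_3(u-x_2),& y&=x_3 .
\end{aligned}
\]
Let $\ddot\delta=-\theta_4\delta$ with $\theta_4$ also unknown, $w=\col\{\delta,\dot\delta\}$, and $\Theta=\{\theta_1\theta_2\theta_3\ne0,\ \theta_4>0\}$. Take the values of \cite{src}, $\theta=(1,1,-1,10)$ and $x(0)=(-1,0,2)$, with any rational $w(0)$. Remove the reference and the dither, so that $u=75y$. The two halves of the regressor in \cite{src} come from identical filters applied to $y$ and $u$. They are now proportional, so that regressor is never finitely exciting.

Nevertheless the record is determining. Eliminating $x$ shows that each consistent plant satisfies
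\begin{equation}\label{ex}
f_\theta(\partial)y=\theta_1\theta_2^2\theta_3\delta,
\end{equation}
\[
f_\theta=s^3-75\theta_3s^2+\theta_2(\theta_1+\theta_2+\theta_3)s-75\theta_2\theta_3(\theta_1+\theta_2).
\]
The true polynomial $f=s^3+75s^2+s+150$ has no imaginary root. It is positive for $s\ge-75$ and negative for $s\le-76$, so it has no integer root and is irreducible over $\mathbb Q$.

All derivatives of $y$ at $0$ are rational. Hence the minimal polynomial $m$ with $m(\partial)y=0$ has rational coefficients, and it divides $(s^2+10)f$. Since $\ddot y(0)+10y(0)=11273\ne0$, it follows that $f$ divides $m$. For a consistent $\theta'$, $m$ divides $(s^2+\theta_4')f_{\theta'}$, and so $f_{\theta'}=f$. Comparing coefficients gives $(\theta_1',\theta_2',\theta_3')=(1,1,-1)$. Now \eqref{ex} fixes $\delta$, and observability fixes $x$.

Theorem 1 thus gives exact estimates after a finite time. If $w(0)=0$, every $\theta_4'>0$ is consistent. The identification of the exosystem used in \cite{gl3} is then impossible, yet our conclusion is unchanged.

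\emph{Example 2 (no rational inverse).} Let
\[
\dot x_1=-x_1+\theta_1u,\quad \dot x_2=-x_2+(1+\theta_1^4)x_1+\delta,\quad y=x_2,
\]
where $\theta_1\in\R$ and $\delta$ is a sinusoid of unknown frequency. The transfer function is $(\theta_1+\theta_1^5)/(s+1)^2$. Its gain determines $\theta_1$, but not rationally, so Hypothesis 1 of \cite{src} cannot be met with polynomial mappings. The relative degree from $\delta$ to $y$ is $1<n$, which \cite{gl3} excludes. The matrix in b) is singular only at $\lambda=-1$, so the Corollary applies to every input with a jump.

\emph{Example 3 (no observability).} In Example 2 take $S=0$, and let $u$ jump once between two constants. Append $\dot x_3=\theta_2(x_2-x_3)$ with unknown $\theta_2>0$. The record says nothing about $\theta_2$ or $x_3(0)$. It determines $x_1,x_2,\delta$, and every consistent $x_3$ tends exponentially to the limit of $x_2$. Theorem 2 gives exponential convergence of the whole estimate.

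\section{Conclusion}
For semialgebraically parameterized linear systems and exosystems with noise-free measurements, detectability of the record is necessary and sufficient for asymptotic reconstruction of the physical state and the disturbance. It replaces the identifiability, inversion, excitation and boundedness conditions of \cite{src,gl3}. Components that the record determines are recovered in finite time. Finding model classes with small, easily evaluated exact lifts remains open.

\section*{Appendix}
\subsection*{A. Proof of Lemma 1}
Write the rows of $\Omega$ as $[y_k\T\ u_k\T\ \omega_k]$, $k=0,\dots,N-1$. Then $\omega_k$ is the impulse response of $s^k/\Lambda(s)$, $y_k=\omega_k*y$ and $u_k=\omega_k*u$.

Fix $\pi$. Let ${\cal O}=\col\{{\cal C},{\cal CA},\dots,{\cal CA}^{N-1}\}$, let $A_c$ be the companion matrix of $\det(sI-{\cal A})$, and let $c_0=[1\ 0\ \cdots\ 0]$. With $I=I_{n_y}$, the Cayley--Hamilton theorem gives
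\[
{\cal OA}=(A_c\otimes I){\cal O},\qquad {\cal C}=(c_0\otimes I){\cal O}.
\]
The observability matrix of $(c_0,A_c)$ is the identity. By Ackermann's formula, $l=\Lambda(A_c)b_0$ gives $A_c-lc_0$ the characteristic polynomial $\Lambda$. Writing ${\rm adj}(sI_N-A_c+lc_0)=\sum_k\Gamma_ks^k$, we get $e^{(A_c-lc_0)t}=\sum_k\Gamma_k\omega_k(t)$. Therefore the solution of
\begin{equation}\label{xi}
\dot\xi=(A_c\otimes I)\xi+{\cal OB}u+(l\otimes I)\big(y-(c_0\otimes I)\xi\big)
\end{equation}
with $\xi(0)={\cal O}\chi_0$ is
\[
\xi=\sum_k(\Gamma_k\otimes I)\big((l\otimes I)y_k+{\cal OB}u_k+{\cal O}\chi_0\omega_k\big)=:R(\pi)\varphi .
\]
Define $\Psi(\pi)=E_y-(c_0\otimes I)R(\pi)$, where $E_y$ selects $y$ from $\varphi$.

a) If $\Psi(\pi)\varphi\equiv0$, the last term of \eqref{xi} vanishes. Hence $\xi={\cal O}\chi_\pi$ and $y={\cal C}\chi_\pi$. Conversely, if $\pi\in\cal P$, then ${\cal O}\chi_\pi$ solves \eqref{xi}. So $R(\pi)\varphi={\cal O}\chi_\pi$ and $\Psi(\pi)\varphi\equiv0$.

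Let $S_+$ be the spectral projector of $S$ for the closed right half-plane, and let ${\cal N}={\rm diag}\{I_n,S_+\}$. Define $X_j=K_jR$, where
\[
K_j=\begin{cases}{\cal E}_j{\cal O}^+,&\ker{\cal O}\subset\ker{\cal E}_j,\\
{\cal E}_j{\cal N}({\cal ON})^+,&\text{otherwise.}\end{cases}
\]
All these mappings are semialgebraic. In the first case $K_j{\cal O}={\cal E}_j$, so $X_j\varphi\equiv\zeta_{\pi,j}$ for $\pi\in\cal P$.

b) Let $\pi\in\cal P$. For each $v\in\ker\cal O$ the plant $(\theta,\chi_0+v)$ is consistent. So $d_j(t)<\infty$ forces ${\cal E}_je^{{\cal A}t}$ to vanish on $\ker\cal O$. Since $e^{{\cal A}t}$ maps $\ker\cal O$ onto itself, the first case applies.

c) Only the second case needs proof. Let $v=\col\{v_x,v_w\}$ satisfy ${\cal N}v=v$ and ${\cal O}v=0$. Detectability gives $He^{St}v_w\to0$. This is an exponential polynomial whose exponents have nonnegative real parts, so it vanishes identically. Thus $e^{{\cal A}t}v$ has zero disturbance and zero output, and $v_x=0$ if $(C,A)$ is observable.

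For the rows in question we have shown $\ker{\cal ON}\subset\ker{\cal E}_j{\cal N}$. Hence $K_j{\cal ON}={\cal E}_j{\cal N}$ and
\[
X_j\varphi-\zeta_{\pi,j}=(K_j{\cal O}-{\cal E}_j)(I_N-{\cal N})\chi_\pi .
\]
The last factor contains only stable exosystem modes. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma 2}
The squared distance to a nonempty closed convex set is convex and $C^1$. This gives the required properties of $\Pi$ in both lifts, once $\cal K$ is shown to be closed.

\emph{Hull lift.} Take a convergent sequence in $\cal K$. By Carath\'eodory's theorem its terms are
\[
\textstyle\sum_{i=0}^M\lambda_i^m\big(Q(z_i^m),Y(z_i^m),\tau_i^m\big),\qquad \tau_i^m\ge\rho(z_i^m),
\]
with convex weights. Pass to a subsequence on which each $\lambda_i^m$ tends to some $\lambda_i$, and each $z_i^m$ either tends to some $z_i\in\cal Z$ or escapes to infinity.

The products $\lambda_i^m\rho(z_i^m)$ are bounded. For an escaping index this gives $\lambda_i=0$ and
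\[
\lambda_i^m\|Q(z_i^m)\|\le\sqrt{\lambda_i^m}\sqrt{\lambda_i^m\rho(z_i^m)}\to0,
\]
and likewise for $Y$. Summing over the other indices, the limit equals $(\sum\lambda_iQ(z_i),\sum\lambda_iY(z_i),\tau)$, where $\sum\lambda_i=1$ and $\tau\ge\sum\lambda_i\rho(z_i)$. This point lies in $\cal K$, so $\cal K$ is closed.

Property L1 is immediate. For L2, write $\mu\in\cal K$ as a convex combination with positive weights. For $v\in\cal V$,
\[
0=v\T{\cal Q}(\mu)v=\textstyle\sum_i\lambda_i\|\Psi(z_i)v\|^2,
\]
so each $\Psi(z_i)$ annihilates $\cal V$.

\emph{Moment lift.} Evaluation at a point of $\cal Z$ gives L1. For L2, let the $f_j$ be $p$ and the entries of $\Psi(z)v$, with $v$ running over a basis of $\cal V$. There are at most $1+n_y\ell$ of them, and their real zero set ${\cal Z}_{\cal V}$ is nonempty.

Let $a$ be any affine function vanishing on $Y({\cal Z}_{\cal V})$, and put $g=a\circ Y$. Fact 2 gives \eqref{null}, with $k\ge1$ because ${\cal Z}_{\cal V}\ne\emptyset$. Let $r_0$ be the maximum of the degree bound in Fact 2 and the degrees of $p,\Psi,Y$. It can be chosen independently of $\cal V$ and $a$.

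Let $r\ge r_0$, $\Pi(\mu)=0$ and ${\cal Q}(\mu){\cal V}=0$. Then $(f,h)\mapsto\mu(fh)$ is a positive semidefinite form on polynomials of degree at most $r$. Since $\mu(p^2)=0$ and $\mu(\|\Psi v\|^2)=v\T{\cal Q}(\mu)v=0$, we have $\mu(f_j^2)=0$ for all $j$. The Cauchy--Schwarz inequality gives $\mu(h_jf_j)=0$. Applying $\mu$ to \eqref{null} now yields $\mu(g^{2k})=0$. The inequalities
\[
\mu(g^{2i})^2\le\mu(g^{2i-2})\mu(g^{2i+2}),\qquad i=k-1,\dots,1,
\]
give $\mu(g^2)=0$, and hence $\mu(g)=0$. As $\mu(1)=1$, this says $a({\cal Y}(\mu))=0$. Since $a$ was arbitrary, ${\cal Y}(\mu)$ lies in the affine hull of $Y({\cal Z}_{\cal V})$, which is \eqref{mix}. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem 1}
Put $h(s)=1/\ln(1+1/s)$. For $0<\beta\le1$ and $v>0$ we have $\beta\ln(1+v)\le\ln(1+v^\beta)\le v^\beta$. Therefore
\begin{equation}\label{h}
h(s)\ge\beta s^\beta\qquad(s>0,\ 0<\beta\le1).
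\end{equation}
This is why the law needs no knowledge of the exponent in Fact 1.

\emph{Step 1: monotonicity.} Let ${\cal F}=\{\mu:\Pi(\mu)=0,\ {\cal Q}(\mu){\cal V}=0\}$. By Lemma 1a and L1, $\mu_{\pi_*}\in\cal F$. The function $J(t,\cdot)$ is convex and vanishes on $\cal F$, so
\begin{equation}\label{cvx}
G\T(\hat\mu-\bar\mu)\ge J(t,\hat\mu)\ge0\qquad(\bar\mu\in{\cal F}).
\end{equation}
Thus $\|\hat\mu-\bar\mu\|$ is nonincreasing for every $\bar\mu\in\cal F$. Solutions exist by Peano's theorem. They stay in the closed ball $\mathbb B$ with center $\mu_{\pi_*}$ and radius $\|\hat\mu(0)-\mu_{\pi_*}\|$, so they are global. A solution that reaches a point of $\cal F$ remains at that point.

\emph{Step 2: gradient inequality.} Let $P_{\cal V}$ be the orthogonal projector onto $\cal V$. The range of $W(t)$ lies in $\cal V$. As $\varphi$ is continuous, the choice of $t_e$ gives $W(t)\succeq W(t_e)\succeq\alpha P_{\cal V}$ for $t\ge t_e$ and some $\alpha>0$. For these $t$, the zero set of $J(t,\cdot)$ is exactly $\cal F$. Moreover, $\dot W\preceq e^{-\sigma t}P_{\cal V}$ implies
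\begin{equation}\label{dt}
\partial J/\partial t\le\alpha^{-1}e^{-\sigma t}J .
\end{equation}
By Fact 1, for $\mu\in\mathbb B$ and $t\ge t_e$,
\begin{equation}\label{loj}
\dist(\mu,{\cal F})\le c_1J(t_e,\mu)^\beta\le c_1J(t,\mu)^\beta .
\end{equation}
Taking the nearest point $\bar\mu$ in \eqref{cvx} gives $\|G\|\ge J^{1-\beta}/c_1$.

\emph{Step 3: finite time.} While $t\ge t_e$ and $J>0$, this inequality, \eqref{h} and \eqref{dt} yield
\[
\tfrac{d}{dt}J\le-\gamma\beta c_1^{-1-\beta}J^{1-\beta^2}+\alpha^{-1}e^{-\sigma t}J .
\]
Hence $U=J^{\beta^2}\exp\big(-\frac{\beta^2}{\alpha}\int_{t_e}^te^{-\sigma\tau}d\tau\big)$ satisfies
\[
\dot U\le-\gamma\beta^3c_1^{-1-\beta}e^{-\beta^2/(\alpha\sigma)} .
\]
Also $U(t_e)\le\max_{\mathbb B}J(t_e,\cdot)^{\beta^2}$, and $\mathbb B,\alpha,\beta,c_1$ do not depend on $\gamma$. So $J$ reaches zero by a time $t_e+c/\gamma$. With Step 1 this proves part 1.

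\emph{Step 4: estimates.} For $t\ge T$, L2 and Lemma 1a give $(\hat X,\hat\kappa)=\sum_i\lambda_iY(\pi_i)$ with fixed $\pi_i\in\cal P$ and $\sum_i\lambda_i=1$. This proves the claim about $\kappa$, and
\[
\tilde\zeta=\sum_i\lambda_i\big(X(\pi_i)\varphi-\zeta_{\pi_i}\big)+\sum_i\lambda_i(\zeta_{\pi_i}-\zeta).
\]
If $d_j(t)<\infty$, the $j$th component of the first sum vanishes by Lemma 1b. This gives \eqref{bound} with $k=\sum_i|\lambda_i|$, which is $1$ for the hull lift. If $d_j(t)=\infty$, the bound is trivial. Part 3 follows from Lemma 1c and Definition 2, because both sums are finite. \hfill$\blacksquare$

\subsection*{D. Proof of Theorem 2}
Necessity is \textbf{N2}, and $\hat\delta$ is covered by Theorem 1. Let the record be detectable. Write $o$ for any continuous signal that tends to zero, exponentially so if the record is exponentially detectable.

For $\pi\in\cal P$ and $v_x$ in the unobservable subspace of $(C,A)$, adding $v_x$ to $x(0)$ preserves consistency. Hence $e^{At}v_x\to0$, so $(C,A)$ is detectable. By Lemma 1c, the states $x^i$ of the plants $\pi_i$ from Step 4 satisfy
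\[
P^i\dot x^i=\Phi^ix^i+\Xi^i\col\{u,\varphi\}+o .
\]
For $t\ge T$ the matrices $\hat P,\hat\Phi,\hat\Xi$ are the convex combinations of $P^i,\Phi^i,\Xi^i$ with weights $\lambda_i$. Therefore $[\hat P]=\hat P\succeq I$ and $\hat\Phi+\hat\Phi\T\preceq-I$, so $\hat P^{-1}\hat\Phi$ is Hurwitz.

Put $\bar x=\hat P^{-1}\sum_i\lambda_iP^ix^i$. Since $x^i-x=o$, also $\bar x-x=o$ and $x^i-\bar x=o$. Averaging the equations gives
\[
\hat P\dot{\bar x}=\hat\Phi\bar x+\hat\Xi\,\col\{u,\varphi\}+o .
\]
By \eqref{dyn}, $e=\check x-\bar x$ satisfies $\dot e=\hat P^{-1}\hat\Phi e+o$. Thus $e=o$ and $\check x-x=o$. \hfill$\blacksquare$

\subsection*{E. Proofs of the Proposition and the Corollary}
\emph{Proposition.} A superscript $\nu$ marks noisy quantities, and $c$ denotes constants independent of $\nu$, $\varepsilon$ and the noise. Stability of $F$ shows that $\varphi$ is bounded and $\|\varphi^\nu-\varphi\|\le c\nu$. The map $\varphi\mapsto\varphi/\|\varphi\|$ is $1$-Lipschitz on $\|\varphi\|\ge1$. Hence the limits of the costs as $t\to\infty$ satisfy
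\[
J^\nu_\infty\le2J_\infty+c\nu^2\|\mu\|^2,\qquad J_\infty\le2J^\nu_\infty+c\nu^2\|\mu\|^2 .
\]
Let $\mu_\varepsilon$ minimize $J^\nu_\infty+\frac\varepsilon2\|\mu\|^2$. Comparison with $\mu_{\pi_*}$ bounds the minimum by $c\varepsilon$. So $\|\mu_\varepsilon\|\le c$ and $J(t_e,\mu_\varepsilon)\le J_\infty(\mu_\varepsilon)\le c\varepsilon$. Fact 1 on a fixed ball gives $\bar\mu\in\cal F$ with $\|\mu_\varepsilon-\bar\mu\|\le c\varepsilon^\beta$. By L2 and Lemma 1, the $X$-part $\bar X$ of ${\cal Y}(\bar\mu)$ satisfies $\bar X\varphi\equiv\zeta$.

The map $G_\varepsilon(t,\mu)=\nabla_\mu J^\nu+\varepsilon\mu$ is $\varepsilon$-strongly monotone, and $G_\varepsilon(t,\mu_\varepsilon)$ is bounded and tends to zero. Put $e=\hat\mu-\mu_\varepsilon$. Since $h(s)\ge s$,
\[
\tfrac d{dt}\|e\|^2\le-\gamma\varepsilon\|e\|^2\quad\text{if}\quad\|e\|\ge2\|G_\varepsilon(t,\mu_\varepsilon)\|/\varepsilon .
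\]
So $\hat\mu$ is bounded and tends to $\mu_\varepsilon$. Finally,
\[
\tilde\zeta=(\hat X-\bar X)\varphi+\hat X(\varphi^\nu-\varphi),
\]
and $\nu\le\varepsilon^{1/2}\le\varepsilon^\beta$ gives the claim. \hfill$\blacksquare$

\emph{Corollary.} Primes denote a consistent plant. Let $a=\det(sI-A)$ and $b=C\,{\rm adj}(sI-A)B$, and let $q$ be the product of the characteristic polynomials of $S$ and $S'$. As $q(\partial)$ annihilates $\delta$ and $\delta'$,
\[
(qa)(\partial)y=(qb)(\partial)u,\qquad (qa')(\partial)y=(qb')(\partial)u .
\]
So each entry of $q(a'b-ab')$ annihilates $u$, and it has degree below $2N$. By c) the transfer matrices agree, and by a) so do $A,B,C,D$.

The differences $e=x-x'$ and $\eta=\delta-\delta'$ are smooth and satisfy $\dot e=Ae+D\eta$, $Ce=0$ and $q(\partial)\eta=0$. Then $q(\partial)e$ is a free motion with zero output, so it vanishes by observability. The complex span of $(e,\eta)$ and its derivatives is thus finite-dimensional and annihilated by $q(\partial)$. If it were nonzero, it would contain $e^{\lambda t}v$ with $v\ne0$ and $q(\lambda)=0$. This $v$ would lie in the kernel of the matrix in b), a contradiction. Hence $x=x'$ and $\delta=\delta'$. \hfill$\blacksquare$

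\end{document}
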